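# A Sharp Energy Threshold for Noise-Uniform Turnpikes in Trained Mean-Field Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a noisy mean-field Transformer with a trained feedforward network (FFN), optimal token distributions stay near a single cluster except in two boundary layers. Isobe, Inoue, and Imaizumi proved this exponential turnpike for each fixed small noise level $\varepsilon>0$, below an energy threshold $\Delta_0$, and left the case $\varepsilon=0$ open. We determine how much of their theorem survives as the noise vanishes. If $\lambda_1>\lambda_2$ are the leading eigenvalues of the attention matrix, the answer is governed by
$$\Delta_*=\tfrac12\min\Big\{e^{\lambda_1}-e^{\lambda_2},\ \frac{\sinh\lambda_1}{\cosh^2\lambda_1}\Big\}.$$
Below $\Delta_*$, the turnpike holds for square-integrable inputs with constants independent of the noise, including at $\varepsilon=0$. Between $\Delta_*$ and $\Delta_0$, a second cluster can survive for $e^{c/\varepsilon}$ layers, and forever at $\varepsilon=0$. For strong attention, $\Delta_*$ is of order $e^{-\lambda_1}$, whereas $\Delta_0$ is of order $e^{\lambda_1}$. The proof rests on a sharp sign barrier for the attention output, below which attention expands hyperbolic volume on the hemisphere opposite the cluster.

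## 1 Introduction

Mean-field models describe the forward pass of a Transformer as a flow of token distributions on the sphere (Sander et al., 2022; Geshkovski et al., 2025). With symmetric weights, attention descends an interaction energy and tends to gather the tokens into clusters.

Isobe, Inoue, and Imaizumi (2026) added training to this picture by optimizing an FFN against a terminal loss. They describe three phases along depth: initial clustering, a turnpike plateau, and a terminal escape. Their main theorem confines the first and last phases to boundary layers of depth-independent width. Its proof uses parabolic regularization at a fixed noise level $\varepsilon>0$, and their Remark 2.1 records the noiseless case as open. Since the noise is meant to be small, its role deserves a quantitative answer:

> **Q.** *Up to which energy does the turnpike hold independently of the noise?*

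We find three regimes, according to a budget $\mathfrak E$ that adds the energy of the input to the energy that training can inject.

- **Regime 1 ($\mathfrak E<\Delta_*$).** The boundary layers have bounded width, uniformly down to $\varepsilon=0$.
- **Regime 2 ($\Delta_*<\mathfrak E<\Delta_0$).** The plateau can be delayed by $e^{c/\varepsilon}$ layers, and can be absent at $\varepsilon=0$.
- **Regime 3 ($\mathfrak E>\Delta_0$).** The plateau can be absent at every small noise level.

The results are organized as follows.

1. Section 3.1 identifies $\Delta_*$ as the energy below which all attention outputs point into one half-space.
2. Section 3.2 proves an Arrhenius lower bound, with an explicit exponent, on the constants in the known turnpike theorem.
3. Section 3.3 proves the noise-uniform turnpike all the way up to $\Delta_*$. Hence the threshold is exact for every admissible attention matrix and in every dimension.

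**Notation.** Let $d\ge2$, and let $\mathbb S\subset\mathbb R^d$ be the unit sphere, with uniform probability measure $\omega$. We write $x=(x_1,x')$, $P_x=I-xx^\top$, and $m(\mu)=\int x_1\,d\mu$. The $1$-Wasserstein distance for the Euclidean metric is $\mathsf d$, the Frobenius norm is $|W|$, and the $L^2(\omega)$ norm is $\|\cdot\|_2$. At $\varepsilon=0$ we read $1/\varepsilon=\infty$.

## 2 Framework and problem setting

### 2.1 Token dynamics

We use the model of Isobe et al. (2026), now allowing $\varepsilon=0$. Throughout,
$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda:=\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0.$$
The feature map $\sigma:\mathbb S\to\mathbb R^{n_\sigma}$ is smooth and not identically zero, and $C_\sigma=\frac12\|\sigma\|_\infty^2$. Put
$$K(x,y)=e^{\langle x,Ay\rangle},\qquad \chi[\mu](x)=\int K(x,y)Ay\,d\mu(y),\qquad v[\mu](x)=P_x\chi[\mu](x).$$
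Given FFN weights $W\in L^2(0,T;\mathbb R^{d\times n_\sigma})$, the token distribution solves
$$\partial_t\mu_t+\operatorname{div}(\mu_tb_t)=\varepsilon\Delta\mu_t,\qquad b_t=v[\mu_t]+P_xW_t\sigma. \tag{2.1}$$
This is a McKean–Vlasov equation with Lipschitz coefficients. It is well posed, and on bounded intervals its solution is continuous in $(\mu_0,\varepsilon)$ (Sznitman, 1991).

Define
$$G(\mu)=\tfrac12\Big(e^\lambda-\iint K\,d\mu\,d\mu\Big),\qquad F_\varepsilon=G+\varepsilon\operatorname{KL}(\cdot\,|\,\omega),\qquad \Delta_{\varepsilon,A}=F_\varepsilon-\min F_\varepsilon ,$$
with $F_0=G\ge0$. Testing with a cap of radius $\sqrt\varepsilon$ about $e_1$ shows that $\min F_\varepsilon\to0$.

For small $\varepsilon>0$, $F_\varepsilon$ has two antipodal minimizers $\bar\mu^\pm$. Their densities are proportional to $\exp(\varepsilon^{-1}\int K(\cdot,y)\,d\bar\mu^\pm(y))$, so they are stationary for $W=0$ (Isobe et al., 2026, Proposition 3.2). At $\varepsilon=0$ the minimizers are $\bar\mu^\pm=\delta_{\pm e_1}$.

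With $\xi=\nabla\,\delta F_\varepsilon/\delta\mu$, we have $\frac d{dt}F_\varepsilon(\mu_t)=\int(\langle\xi,W_t\sigma\rangle-|\xi|^2)\,d\mu_t$. Completing the square gives
$$F_\varepsilon(\mu_t)\le F_\varepsilon(\mu_s)+\frac{C_\sigma}2\int_s^t|W_u|^2du,\qquad s\le t. \tag{2.2}$$

### 2.2 Training as optimal control

Training minimizes
$$J(W)=\ell(\mu_T)+\frac{\lambda_{\rm reg}}2\|W\|_{L^2}^2 .$$
We assume that $\ell$ is Lipschitz for $\mathsf d$, as are the alignment and Bag-of-Words losses of Isobe et al. Minimizers exist by the direct method. Every optimal pair $(\mu^*,W^*)$ satisfies $J(W^*)\le J(0)$, and therefore
$$\|W^*\|_{L^2}^2\le 2\operatorname{osc}\ell/\lambda_{\rm reg}. \tag{2.3}$$
In view of (2.2), the natural energy budget is
$$\mathfrak E=G(\mu_0)+\frac{C_\sigma}{\lambda_{\rm reg}}\operatorname{osc}\ell .$$

The result we compare with is Theorem 3.9 of Isobe et al. Let $\Delta_0=\frac12\min\{e^\lambda-e^{\lambda_2},\sinh\lambda\}$. Fix a small $\varepsilon>0$ and a $C^2$ loss, and assume
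$$\Delta_{\varepsilon,A}(\mu_0)+\frac{2C_\sigma}{\lambda_{\rm reg}}\operatorname{osc}\ell<\Delta_0,\qquad \frac{8C_\sigma}{\lambda_{\rm reg}}\operatorname{osc}\ell<\Delta_0. \tag{2.4}$$
Then there are $T^*,C,a>0$, which may depend on $\varepsilon$, such that for $T>T^*$,
$$\Delta_{\varepsilon,A}(\mu_t^*)\le C\big(e^{-at}+e^{-a(T-t)}\big),\qquad 0\le t\le T. \tag{2.5}$$

## 3 Main mathematical results

### 3.1 Landscape below the threshold $\Delta_*$

The threshold comes from the two-cluster states
$$\pi_p=(1-p)\delta_{e_1}+p\,\delta_{-e_1},\qquad G(\pi_p)=2p(1-p)\sinh\lambda .$$
Their attention field is the gradient of
$$\phi(x)=(1-p)e^{\lambda x_1}+p\,e^{-\lambda x_1}.$$
For $p<\frac12$, the point $-e_1$ is a local maximum of $\phi$ exactly when $p>p_*:=(1+e^{2\lambda})^{-1}$. A token at $-e_1$ then faces a barrier of height
$$H(p)=\phi(-e_1)-\min\phi=\Big(\sqrt{p\,e^{\lambda}}-\sqrt{(1-p)e^{-\lambda}}\Big)^2 .$$
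Note that $\Delta_*=\min\{G(\delta_{e_2}),G(\pi_{p_*})\}$, whereas $\Delta_0=\min\{G(\delta_{e_2}),G(\pi_{1/2})\}$. The next proposition shows that no distribution of energy below $\Delta_*$ can build a trap in the opposite hemisphere.

**Proposition 3.1 (Sign barrier and volume expansion).** *Let $\mu$ be a probability measure on $\mathbb S$, and let $\chi_1$ be the first coordinate of $\chi[\mu]$.*

1. *$G(\mu)\ge\Delta_0\,(1-m(\mu)^2)$.*
2. *If $G(\mu)<\Delta_*$, then $\operatorname{sgn}(m(\mu))\,\chi_1(x)\ge\Delta_*-G(\mu)$ for every $x\in\mathbb S$.*
3. *If $\chi_1\ge\kappa>0$, then on $\{x_1<0\}$,*
$$\operatorname{div}v[\mu]\ge(d-1)\big(\kappa+\langle v[\mu],\nabla\log|x_1|\rangle\big).$$

Part 3 says that attention expands the hyperbolic volume $|x_1|^{1-d}\omega$ of the lower hemisphere at rate at least $(d-1)\kappa$. No smallness of $A$ is needed.

### 3.2 Arrhenius lower bound above the threshold

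**Theorem 3.2 (Exponentially delayed plateau).** *Let $p\in(p_*,\frac12)$ satisfy $G(\pi_p)<\Delta_0$, and let $0<h<H(p)$. There is $\eta_0>0$ with the following property. Suppose that $\mu_0$ has an $L^2$ density, $\mathsf d(\mu_0,\pi_p)\le\eta_0$, and $\operatorname{osc}\ell\le\eta_0\lambda_{\rm reg}$. Assume one of the following:*

- *(i) $\mu_0$ is invariant under $(x_1,x')\mapsto(x_1,-x')$, the loss is $\ell=1+m$, and $T\le e^{h/\varepsilon}$;*
- *(ii) $\displaystyle\frac p{1-p}>\frac{\lambda+\lambda_2}{\lambda-\lambda_2}\,e^{-2\lambda}$.*

*Then, for all sufficiently small $\varepsilon\ge0$, independently of $T$, every optimal pair satisfies*
$$\Delta_{\varepsilon,A}(\mu_t^*)\ge p\,\Delta_0,\qquad 0\le t\le\min\{T,e^{h/\varepsilon}\}.$$

The loss in (i) is the alignment loss with target $-e_1$. For small $\eta_0$ and $\varepsilon$, these data satisfy (2.4). Taking $T=e^{h/\varepsilon}$ and $t=T/2$ shows that any constants valid in (2.5) obey
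$$\max\Big\{T^*,\ \frac2a\log\frac{2C}{p\Delta_0}\Big\}\ge e^{h/\varepsilon}.$$

Case (ii) needs no symmetry, and it allows any loss of small oscillation and any depth. There, a rate $a$ independent of $\varepsilon$ forces the prefactor $C$ to be *doubly exponential* in $1/\varepsilon$. In both cases (2.5) is false at $\varepsilon=0$.

### 3.3 Noise-uniform turnpike below the threshold

**Theorem 3.3 (Turnpike down to zero noise).** *Let $E<\Delta_*$ and $\Lambda,L<\infty$. There are $\bar\varepsilon,C,a>0$, depending only on $A,\sigma,E,\Lambda,L$, with the following property. Suppose that*
$$\mathfrak E\le E,\qquad \|d\mu_0/d\omega\|_2\le\Lambda,\qquad \operatorname{Lip}\ell\le L\lambda_{\rm reg}.$$
*Let $\bar\mu\in\{\bar\mu^\pm\}$ have the sign of $m(\mu_0)$. Then, for all $0\le\varepsilon\le\bar\varepsilon$, all $0\le t\le T$, and every optimal pair,*
$$\Delta_{\varepsilon,A}(\mu_t^*)+\mathsf d(\mu_t^*,\bar\mu)\le C\big(e^{-at}+e^{-a(T-t)}\big),\qquad \int_0^t|W_u^*|^2du\le Ce^{-a(T-t)} .$$

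Some assumption on the input density is necessary, because every $\pi_p$ is stationary at $\varepsilon=0$.

*Proof sketch.* By (2.2), the sign barrier holds at every layer. By (2.3), there is a long interval on which the control is small, and on it volume expansion empties the opposite hemisphere. Later controls can move the resulting cluster but cannot break it. A coupling argument then shows that two solutions with the same recent controls approach each other exponentially fast. Deleting the early part of an optimal control therefore barely changes the loss, so that part must be exponentially small. The full proof is in Appendix A.3.

**Corollary 3.4 (The threshold is exact).** *For every $E>\Delta_*$, there are a smooth input, a smooth loss, and $\lambda_{\rm reg}>0$ with $\mathfrak E<E$ such that (2.5) holds neither at $\varepsilon=0$ nor with constants uniform in small $\varepsilon>0$. If $E>\Delta_0$, the data can be chosen so that (2.5) fails at each small fixed $\varepsilon$.*

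The third phase also survives the noiseless limit.

**Corollary 3.5 (Terminal escape).** *In Theorem 3.3, suppose that $m(\mu_0)>0$, that $\sigma(e_1)\ne0$, and that $z\mapsto\ell(\delta_z)$ has a nonzero spherical gradient at $e_1$. Then there is $c>0$ such that $\Delta_{\varepsilon,A}(\mu_T^*)\ge c$ for all large $T$ and all small $\varepsilon\ge0$.*

## 4 Numerical values of the thresholds

The table evaluates the closed formulas above. The first row is a matrix used in the experiments of Isobe et al., and the others are multiples of it. The last column is the supremum of the exponents in Theorem 3.2.

| $(\lambda_1,\lambda_2)$ | $\Delta_0$ | $\Delta_*$ | $p_*$ | $\sup H(p)$ |
|---|---|---|---|---|
| $(1,\,0.65)$ | $0.401$ | $0.247$ | $0.119$ | $0.055$ |
| $(3,\,1.95)$ | $5.01$ | $0.0494$ | $2.5\times10^{-3}$ | $9.07$ |
| $(6,\,3.9)$ | $101$ | $0.00248$ | $6.1\times10^{-6}$ | $201$ |

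As $\lambda\to\infty$ with $\lambda_2/\lambda$ fixed, $\Delta_0\sim e^\lambda/4$ and $\Delta_*\sim e^{-\lambda}$. Case (ii) of Theorem 3.2 then starts at energy asymptotic to $\frac{\lambda+\lambda_2}{\lambda-\lambda_2}\Delta_*$.

## 5 Related work, limitations, and discussion

**Relation to noiseless clustering.** For $A$ proportional to the identity, Chen et al. (2025) prove exponential clustering when the attention is weak or the input is supported in a small cap. They also construct two persistent antipodal clusters at inverse temperature $100$, which is the closest precedent for Theorem 3.2. For finitely many tokens with softmax normalization, Kuehn and Yoon (2026) study the local stability of antipodal states as a function of their imbalance, and prove alignment from a one-sided cone. Alcalde et al. (2026) obtain concentration up to times logarithmic in the inverse temperature. These works have no trained control. Even for a constant loss, Theorem 3.3 adds a sharp energy criterion for exponential clustering, valid for inputs of full support and attention of any strength.

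**Relation to metastability.** Geshkovski et al. (2024) prove slow motion of clusters as attention sharpens. Banerjee (2026) studies metastability and propagation of chaos on the circle, including the noisy Transformer. Our delay occurs in the mean-field equation, at fixed $A$, as the noise vanishes. The exit estimate is of the classical Freidlin–Wentzell type; see Herrmann et al. (2008) for self-stabilizing diffusions.

**Relation to turnpike theory and sources of the method.** Isobe et al. analyze the adjoint equation at fixed noise. We instead compare the optimal control with its truncations, a familiar device in turnpike theory (see the survey of Geshkovski and Zuazua, 2022). The convex weights in Appendix A.1 come from the two-point estimate of Isobe et al. The idea of emptying the opposite hemisphere by means of an $L^2$ bound appears in Morales and Poyato (2022) and Chen et al. (2025). The new ingredients are the sharp sign barrier, the resulting expansion for arbitrary attention strength, and a loss-of-memory estimate uniform in noise and control.

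**Limitations.** We do not prove that $H(p)$ is the largest possible Arrhenius exponent at a given energy. The case $\mathfrak E=\Delta_*$ is not treated, and the rate in Theorem 3.3 is not optimized. The examples arbitrarily close to $\Delta_*$ use symmetric inputs. As in Isobe et al., the top eigenvalue must be simple.

## 6 Conclusion

The three-phase picture of a trained mean-field Transformer holds without noise below $\Delta_*$, and this threshold cannot be raised. Above it, a cluster of small mass can retain its tokens against the main cluster. The known turnpike theorem then depends on rare noise-driven crossings, which require exponentially large depth.

## References

- A. Alcalde, L. Bungert, K. Riedl, T. Roith (2026). Quantifying concentration phenomena of mean-field Transformers in the low-temperature regime. arXiv:2605.10931.
- S. Banerjee (2026). Metastability and sharp propagation-of-chaos thresholds for mean-field interacting diffusions on the circle. arXiv:2610.08755.
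- S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet (2025). Quantitative clustering in mean-field Transformer models. arXiv:2504.14697.
- B. Geshkovski, H. Koubbi, Y. Polyanskiy, P. Rigollet (2024). Dynamic metastability in the self-attention model. arXiv:2410.06833.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet (2025). A mathematical perspective on Transformers. *Bull. Amer. Math. Soc.* 62.
- B. Geshkovski, E. Zuazua (2022). Turnpike in optimal control of PDEs, ResNets, and beyond. *Acta Numerica* 31.
- S. Herrmann, P. Imkeller, D. Peithmann (2008). Large deviations and a Kramers' type law for self-stabilizing diffusions. *Ann. Appl. Probab.* 18.
- N. Isobe, D. Inoue, M. Imaizumi (2026). Training-induced escape from token clustering in a mean-field formulation of Transformers. arXiv:2605.07772.
- C. Kuehn, J. Yoon (2026). Spectral selection in symmetric self-attention dynamics. arXiv:2604.26085.
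- J. Morales, D. Poyato (2022). On the trend to global equilibrium for Kuramoto oscillators. *Ann. Inst. H. Poincaré C*.
- J. Nash (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80.
- M. Sander, P. Ablin, M. Blondel, G. Peyré (2022). Sinkformers: Transformers with doubly stochastic attention. *AISTATS*.
- A.-S. Sznitman (1991). Topics in propagation of chaos. *Lecture Notes in Math.* 1464.
- F.-Y. Wang (2010). Harnack inequalities on manifolds with boundary and applications. *J. Math. Pures Appl.* 94.

## A Additional proofs

We write $B=\lambda e^\lambda$ and $\gamma(x)=\langle x,\chi[\mu](x)\rangle$. Thus $|\chi|\le B$ and $v=\chi-\gamma x$. Since $K$ is smooth, $\mu\mapsto\chi[\mu]$ is Lipschitz from $\mathsf d$ to $C^1$ of the closed unit ball.

### A.1 Proof for Section 3.1

**Proof of Proposition 3.1.** For $x,y\in\mathbb S$, let $w_\pm=(x_1\pm y_1)^2/4$ and $w_0=(|x'|^2+|y'|^2)/2$. These weights sum to one, and
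$$\langle x,Ay\rangle\le w_+\lambda-w_-\lambda+w_0\lambda_2 .$$
Convexity of the exponential gives $e^\lambda-K(x,y)\ge w_0(e^\lambda-e^{\lambda_2})+2w_-\sinh\lambda$. Put $m=m(\mu)$ and $m_2=\int x_1^2\,d\mu$. Integration yields
$$2G(\mu)\ge(e^\lambda-e^{\lambda_2})(1-m_2)+(m_2-m^2)\sinh\lambda . \tag{A.1}$$
This proves part 1.

Inserting $1=\cosh^{-2}\lambda+\tanh^2\lambda$ in the coefficient of $m_2\sinh\lambda$ gives
$$2G(\mu)\ge2\Delta_*-(m^2-m_2\tanh^2\lambda)\sinh\lambda .$$
Suppose $G(\mu)<\Delta_*$. Since $|m|+\sqrt{m_2}\tanh\lambda\le2$, we obtain
$$|m|-\sqrt{m_2}\tanh\lambda\ge\frac{\Delta_*-G(\mu)}{\sinh\lambda}.$$
Now $|K-\cosh\lambda|\le\sinh\lambda$, so
$$\operatorname{sgn}(m)\chi_1(x)\ge\lambda\big(|m|\cosh\lambda-\sqrt{m_2}\sinh\lambda\big)\ge\lambda\coth\lambda\,\big(\Delta_*-G(\mu)\big).$$
Part 2 follows from $\lambda\coth\lambda\ge1$.

Finally, $D\chi=\int K\,(Ay)(Ay)^\top d\mu(y)$ is positive semidefinite. Hence
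$$\operatorname{div}v=\operatorname{tr}(P_xD\chi)-(d-1)\gamma\ge-(d-1)\gamma .$$
For $x_1<0$ we have $\langle v,\nabla\log|x_1|\rangle=\chi_1/x_1-\gamma\le-\kappa-\gamma$. Together these give part 3. ∎

### A.2 Proof for Section 3.2

In this subsection, constants depend only on $A,\sigma,p,h$. Put $p_+=1-p$ and $p_-=p$.

**Proposition A.1 (Persistence of two clusters).** *Let $p\in(p_*,\frac12)$ and $0<h<H(p)$, and let $\eta>0$ be sufficiently small. Suppose that $\mathsf d(\mu_0,\pi_p)\le\eta^4$ and $\|W\|_{L^2}\le\eta^4$. Assume either that $W=0$ and $\mu_0$ has the symmetry in Theorem 3.2(i), or that $p$ satisfies Theorem 3.2(ii). Then, for all sufficiently small $\varepsilon\ge0$,*
$$\mathsf d(\mu_t,\pi_p)\le\eta\qquad\text{for }t\le e^{h/\varepsilon}.$$

**Proof.** The case $\varepsilon=0$ follows by letting $\varepsilon\to0$ at fixed $t$, so assume $0<\varepsilon\le\eta^3$. We work up to the smaller of $e^{h/\varepsilon}$ and the first time at which $\mathsf d(\mu_t,\pi_p)=\eta$. On this interval,
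$$\|b_t-\nabla\phi\|_\infty\le C(\eta+|W_t|).$$

*Step 1: tokens stay near their pole.* Fix $\theta\in(0,1)$ and $h'<H(p)$ with $\theta h'>h$. For either sign, put $V=\phi(\pm e_1)-\phi$, and let $\mathcal B$ be the component of $\{V\le h'\}$ containing $\pm e_1$. Since $\phi(e_1)>\phi(-e_1)$, this cap avoids the latitude on which $\phi$ is minimal. Thus $V$, $|\nabla\phi|^2$, and $|x\mp e_1|^2$ are comparable on $\mathcal B$.

Let $\mathcal L_t=\varepsilon\Delta+b_t\cdot\nabla$ and $f=e^{\theta V/\varepsilon}$. On $\mathcal B$,
$$\frac{\varepsilon\mathcal L_tf}{f}\le-\theta(1-\theta)|\nabla\phi|^2+C(\eta+|W_t|)|\nabla\phi|+C\varepsilon\le-cV+C\eta^2+C|W_t|^2 .$$
Distinguishing whether or not $V$ exceeds a large multiple of $\eta^2$, we get
$$\mathcal L_tf\le\big(-1+C|W_t|^2/\varepsilon\big)f+e^{C\eta^2/\varepsilon}.$$

Let $X$ have generator $\mathcal L_t$ and start within $\eta$ of $\pm e_1$. Let $\tau$ be its exit time from $\mathcal B$, and put $\beta_t=C\varepsilon^{-1}\int_0^t|W|^2\le C\eta^2/\varepsilon$. Dynkin's formula, applied to $e^{-\beta_t}f$ and to $e^{t-\beta_t}f$, gives
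$$\mathbb Ef(X_{t\wedge\tau})\le(1+t)e^{C\eta^2/\varepsilon},\qquad \mathbb E[f(X_t);\,t<\tau]\le2e^{C\eta^2/\varepsilon}.$$
Take $\eta$ so small that $h+C\eta^2<\theta h'$. By Markov's inequality there is $C_1$, independent of $\eta$, such that $\mathbb P(|X_t\mp e_1|>C_1\eta)\to0$ as $\varepsilon\to0$, uniformly on our interval.

Initially, mass at least $p_\pm-\eta^3$ lies within $\eta$ of $\pm e_1$. For small $\varepsilon$, the disjoint caps $\mathcal C_\pm=\{|x\mp e_1|\le C_1\eta\}$ therefore satisfy
$$|\mu_t(\mathcal C_\pm)-p_\pm|\le2\eta^3 . \tag{A.2}$$

*Step 2: the clusters stay narrow and centered.* Define
$$Q=\int|x'|^2d\mu_t,\qquad Q_\pm=\int_{\mathcal C_\pm}|x'|^2d\mu_t,\qquad a_\pm=\int_{\mathcal C_\pm}x'\,d\mu_t,$$
and let $A'=\operatorname{diag}(\lambda_2,\dots,\lambda_d)$. Equation (2.1) gives
$$\tfrac12\dot Q=\iint K(x,y)\big[x_1^2\langle x',A'y'\rangle-\lambda x_1y_1|x'|^2\big]d\mu_t\,d\mu_t+O(|W_t|+\varepsilon).$$
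On the caps, $x_1$, $y_1$, and $K$ differ from their values at the poles by $O(\eta^2)$. By (A.2),
$$\tfrac12\dot Q\le\lambda_2\big[e^\lambda(|a_+|^2+|a_-|^2)+2e^{-\lambda}|a_+||a_-|\big]-\lambda\sum_\pm(p_\pm e^\lambda-p_\mp e^{-\lambda})Q_\pm+C(\eta^3+|W_t|).$$

In the symmetric case, uniqueness gives $a_\pm=0$. Both numbers $p_\pm e^\lambda-p_\mp e^{-\lambda}$ are positive because $p_*<p<\frac12$.

In the other case, use $|a_\pm|^2\le p_\pm Q_\pm+C\eta^3$ and
$$2|a_+||a_-|\le\frac{p_-}{p_+}|a_+|^2+\frac{p_+}{p_-}|a_-|^2 .$$
The total coefficient of $Q_\pm$ is then at most $(\lambda+\lambda_2)p_\mp e^{-\lambda}-(\lambda-\lambda_2)p_\pm e^\lambda$, which is negative by (ii).

In both cases $\dot Q\le-cQ+C(\eta^3+|W_t|)$. Since $Q(0)\le2\eta^4$, it follows that $Q\le C\eta^3$. With (A.2), this gives $\mathsf d(\mu_t,\pi_p)\le C\eta^{3/2}<\eta$. Hence the distance cannot reach $\eta$ before time $e^{h/\varepsilon}$. ∎

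**Proof of Theorem 3.2.** Fix $\eta\le p$ as in Proposition A.1, and then take $\eta_0$ small. Proposition 3.1(1) gives
$$|m(\mu)|\le1-p\quad\Longrightarrow\quad F_\varepsilon(\mu)\ge G(\mu)\ge\tfrac32p\Delta_0 . \tag{A.3}$$
The condition on the left holds whenever $\mathsf d(\mu,\pi_p)\le p$.

In case (ii), (2.3) lets us apply Proposition A.1 to $\mu^*$. The claim follows from (A.3) and $\min F_\varepsilon\to0$.

In case (i), apply Proposition A.1 to the uncontrolled solution. It gives $J(0)\le2-p$, and hence $m(\mu_T^*)\le1-p$. For small $\eta_0$ and $\varepsilon$, (2.2) and (2.3) give $G(\mu_t^*)<\Delta_0$ at all times. By Proposition 3.1(1), $m(\mu_t^*)$ never vanishes, so it stays positive. Thus (A.3) applies at time $T$, and (2.2) yields
$$F_\varepsilon(\mu_t^*)\ge F_\varepsilon(\mu_T^*)-C_\sigma\eta_0\ge\tfrac32p\Delta_0-C_\sigma\eta_0\qquad(t\le T).$$
This proves the claim for small $\eta_0$ and $\varepsilon$. ∎

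### A.3 Proof for Section 3.3

We may assume $m(\mu_0)>0$, by applying $x\mapsto-x$, which replaces $\sigma(x)$ by $-\sigma(-x)$. Set
$$\bar\mu=\bar\mu^+,\qquad \kappa=\tfrac12(\Delta_*-E),\qquad \delta=\frac{\kappa}{4B},\qquad N=\{x_1\ge\delta\}.$$
Call a solution of (2.1) on $[0,\infty)$ *admissible* if the following hold:

- $\|W\|_{L^2}^2\le2\Delta_*/C_\sigma$;
- $\chi_1[\mu_t]\ge\kappa$ on $\mathbb S$ for all $t$;
- either $\|d\mu_0/d\omega\|_2\le\Lambda$, or $\mu_t\equiv\bar\mu$ and $W=0$.

The constant solution $\bar\mu$ is admissible for small $\varepsilon$, by Proposition 3.1(2) and $G(\bar\mu)\to0$.

We use a small radius $r$, and set $U=\{|x-e_1|\le r\}$ and $\zeta=r^7$. The radius is chosen first, and $\bar\varepsilon\le\zeta$ afterwards. Constants may depend on $A,\sigma,E,\Lambda,L$, but never on $\varepsilon$, the times, or the solution. Until $r$ is fixed, dependence on $r$ is shown by a subscript.

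#### A.3.1 Stochastic flow and standard estimates

Let $\Omega_t$ be an antisymmetric matrix whose entries above the diagonal are independent Brownian motions. A *token* of a solution $\mu$ is a process
$$dX_t=b_t(X_t)\,dt+\sqrt{2\varepsilon}\,d\Omega_t\circ X_t,$$
started independently of the future noise. Its generator is $\varepsilon\Delta+b_t\cdot\nabla$. If it starts with law $\mu_s$, it has law $\mu_t$ at time $t$.

Let $R_{s,t}$ be the rotation solving $d_tR_{s,t}=\sqrt{2\varepsilon}\,d\Omega_t\circ R_{s,t}$ with $R_{s,s}=I$. Then
$$X_t=R_{s,t}Z_t,\qquad \dot Z_t=R_{s,t}^{-1}b_t(R_{s,t}Z_t). \tag{A.4}$$
Thus $X_s\mapsto X_t$ is a random diffeomorphism with Jacobian $\exp\int_s^t\operatorname{div}b_u(X_u)\,du$. Two tokens with the same noise and drifts $b,b'$ satisfy
$$\tfrac12\tfrac d{dt}|X-Y|^2=\langle X-Y,\,b(X)-b'(Y)\rangle . \tag{A.5}$$

**Lemma A.2.** *Let $\mu,\nu$ be admissible, with controls $W,W'$, drifts $b,b'$, and token transition kernels $\mathsf P,\mathsf P'$.*

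- *(a) $\mathsf d(\mu_t,\nu_t)\le e^{C(1+t-s)}\big(\mathsf d(\mu_s,\nu_s)+\|W-W'\|_{L^2(s,t)}\big)$.*
- *(b) The density $g_t$ of a token satisfies $\|g_t\|_2\le e^{C(1+t-s)}\|g_s\|_2$. If $\varepsilon>0$, then $\|g_{s+1}\|_2\le C\varepsilon^{-d}$ for any law at time $s$.*
- *(c) If $\varepsilon>0$, then*
$$\varepsilon\operatorname{KL}\big(\mathsf P_{s,s+1}(x,\cdot)\,\big|\,\mathsf P'_{s,s+1}(y,\cdot)\big)\le C\Big(|x-y|^2+\int_s^{s+1}\|b_u-b_u'\|_\infty^2du\Big).$$

**Proof.** We have $\int_s^t\|b_u\|_{C^1}du\le C(1+t-s)$. Part (a) follows from (A.5) and Grönwall's inequality.

For (b), put $y=\|g\|_2^2$. For smooth data,
$$\dot y=-2\varepsilon\|\nabla g\|_2^2-\int g^2\operatorname{div}b\,d\omega,$$
which gives the first bound. The Nash (1958) inequality on the sphere states that $y^{1+2/(d-1)}\le C(\|\nabla g\|_2^2+y)$ for probability densities. Hence
$$\dot y\le-c\varepsilon y^{1+2/(d-1)}+C(1+|W_t|)y,$$
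and $y(s+1)\le C\varepsilon^{-(d-1)/2}$. General data follow by approximation.

Part (c) is a log-Harnack inequality (cf. Wang, 2010). For smooth $f>0$, put $\varphi_u=\log\mathsf P'_{u,s+1}f$. Let $z_u$, $u\in[s,s+1]$, be a shortest geodesic from $y$ to $x$. The pathwise Lipschitz bound on the flow gives $|\nabla\mathsf P_{s,u}\varphi|\le C\,\mathsf P_{s,u}|\nabla\varphi|$. With $q_u=\|b_u-b_u'\|_\infty+C|x-y|$, we obtain
$$\frac d{du}\big[(\mathsf P_{s,u}\varphi_u)(z_u)\big]\le\mathsf P_{s,u}\big(q_u|\nabla\varphi_u|-\varepsilon|\nabla\varphi_u|^2\big)(z_u)\le\frac{q_u^2}{4\varepsilon}.$$
Integration bounds $\mathsf P_{s,s+1}\log f(x)-\log\mathsf P'_{s,s+1}f(y)$. The supremum of this expression over $f$ is the relative entropy. ∎

**Lemma A.3 (Estimates near the cluster).** *For $x,y\in\mathbb S$ and any coupling $(X,Y)$ of two measures $\mu,\nu$,*
$$\langle x-y,\,v[\mu](x)-v[\mu](y)\rangle\le\big[-B+C\big(|x-e_1|+|y-e_1|+\mathsf d(\mu,\delta_{e_1})\big)\big]|x-y|^2, \tag{A.6}$$
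$$|v[\mu](x)-v[\nu](x)|\le\mathbb E\Big[\big(\lambda_2e^\lambda+C(|x-e_1|+|X-e_1|+|Y-e_1|)\big)|X-Y|\Big]. \tag{A.7}$$

**Proof.** The left side of (A.6) equals
$$\langle x-y,\chi(x)-\chi(y)\rangle-\tfrac12(\gamma(x)+\gamma(y))|x-y|^2 .$$
For $\mu=\delta_{e_1}$, we have $\gamma(x)=B+O(|x-e_1|)$, and the first term is at most $C(x_1-y_1)^2$. Moreover $|x_1-y_1|\le\frac12(|x-e_1|+|y-e_1|)|x-y|$. Lipschitz dependence on $\mu$ now gives (A.6).

The derivative in $y$ of $K(x,y)P_xAy$ at $(e_1,e_1)$ is $e^\lambda P_{e_1}A$, which has norm $\lambda_2e^\lambda$. Integrating along the segment from $X$ to $Y$ gives (A.7). ∎

#### A.3.2 Capture when the control is small

Call $[s,t]$ *quiet* if $\|W\|_{L^2(s,t)}\le\zeta$. Call the noise *calm* on $[s,t]$ if $\|R_{u,u'}-I\|\le\zeta$ whenever $s\le u\le u'\le t$ and $u'-u\le1$. The entries of $R$ have drift and quadratic variation $O(\varepsilon)$ per unit time. The exponential martingale inequality therefore gives
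$$\mathbb P(\text{the noise is not calm on }[s,t])\le C_r(1+t-s)e^{-c_r/\varepsilon}. \tag{A.8}$$

Under calm noise, (A.4) shows that for one unit of time a token stays within $C\zeta$ of the noiseless trajectory from the same point. Write $v_u=v[\mu_u]$. Summing over unit intervals, we find that on a quiet interval with calm noise, every smooth $f$ satisfies
$$\Big|f(X_t)-f(X_s)-\int_s^t\langle\nabla f,v_u\rangle(X_u)\,du\Big|\le C_f\,\zeta(1+t-s). \tag{A.9}$$

Taking $f=x_1$ gives the following *band principle* on such an interval. Suppose that $\langle v_u,e_1\rangle\ge\alpha\ge2C\zeta$ on the band $\{\beta\le x_1\le\beta'\}$, where $\beta'-\beta>C\zeta$. During a stay of length $\tau$ in the band, $x_1$ increases by at least $\alpha\tau/2-C\zeta$. Hence a token starting above $\beta+C\zeta$ reaches $\{x_1\ge\beta'\}$ within time $5/\alpha$, and afterwards remains in $\{x_1\ge\beta'-C\zeta\}$.

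**Lemma A.4 (Capture).** *For small $r$ there is $t_r<\infty$ such that the following hold. Let $\mu$ be admissible, let $[s,t]$ be quiet, and let $X$ be a token of $\mu$.*

- *(a) If $X_s$ has density $g$, then*
$$\mathbb P(X_t\notin N)\le C\|g\|_2e^{-c(t-s)}+C_r(1+t-s)e^{-c_r/\varepsilon}.$$
- *(b) If $\mu_u(N^c)\le\zeta$ on $[s,t]$, then $\mathsf d(\mu_u,\delta_{e_1})\le r^3$ on $[s+t_r,t]$.*
- *(c) If $t-s\ge t_r$, the noise is calm, and $\mathsf d(\mu_u,\delta_{e_1})\le r^3$ on $[s,t]$, then $X_s\in N$ implies $X_t\in U$.*

**Proof.** (a) We may assume $t-s\ge10/\kappa$. Fix a calm noise path. On $\{|x_1|\le2\delta\}$,
$$\langle v_u,e_1\rangle=\chi_1-\gamma x_1\ge\kappa/2 .$$
By the band principle, a token with $X_t\notin N$ lies in $\{x_1<-\delta\}$ throughout $[s,t-10/\kappa]$.

Choose a smooth $f$ equal to $\log|x_1|$ on $\{x_1\le-\delta\}$. Proposition 3.1(3) and (A.9) give, for such a token,
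$$\int_s^t\operatorname{div}b_u(X_u)\,du\ge\big((d-1)\kappa-C\zeta\big)(t-s)-C\ge\frac\kappa2(t-s)-C .$$
Let $\mathcal S$ be the set of starting points that end outside $N$. Its image has measure at most one, so $\omega(\mathcal S)\le Ce^{-\kappa(t-s)/2}$. Since $X_s$ is independent of the noise, the conditional probability that $X_s\in\mathcal S$ is at most $\|g\|_2\,\omega(\mathcal S)^{1/2}$. Adding (A.8) proves (a).

(b) Choose a smooth $\psi\ge1-x_1$ equal to $-\log x_1$ on $N$, and put $\Psi=\int\psi\,d\mu_u$. The contribution of attention on $N\times N$ to $\dot\Psi$ is
$$\iint_{N\times N}K\Big(\langle x,Ay\rangle-\lambda\frac{y_1}{x_1}\Big)d\mu_u\,d\mu_u\le-\iint_{N\times N}K\big(\lambda-\langle x,Ay\rangle\big)d\mu_u\,d\mu_u .$$
Here we symmetrized and used $x_1/y_1+y_1/x_1\ge2$. Next,
$$\lambda-\langle x,Ay\rangle\ge\tfrac12(\lambda-\lambda_2)(|x'|^2+|y'|^2),$$
and $\psi\le C|x'|^2$ on $N$. Therefore
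$$\dot\Psi\le-c\Psi+C\big(\mu_u(N^c)+|W_u|+\varepsilon\big).$$
It follows that $\mathsf d(\mu_u,\delta_{e_1})^2\le2\Psi\le Ce^{-c(u-s)}+Cr^7$, which proves (b).

(c) On $\{0\le x_1\le1-r^2/4\}$ we have $\langle v_u,e_1\rangle\ge\lambda(1-x_1^2)-Cr^3\ge\lambda r^2/8$. Apply the band principle, noting that $U=\{x_1\ge1-r^2/2\}$. ∎

#### A.3.3 Persistence under an arbitrary control

The next lemma does not assume a quiet interval.

**Lemma A.5 (The cluster does not break).** *For small $r$ and $\bar\varepsilon$, if $\mu$ is admissible, $\mu_s(U^c)\le r$, and $0\le t-s\le1/\varepsilon$, then*
$$\mu_t(N^c)\le\mu_s(U^c)+C_r(1+t-s)e^{-c_r/\varepsilon}.$$

**Proof.** Let $\dot z_u=b_u(z_u)$ with $z_s=e_1$. Initially $\mathsf d(\mu_s,\delta_{z_s})\le3r$. We work on the maximal interval in $[s,t]$, starting at $s$, on which $\mathsf d(\mu_u,\delta_{z_u})\le\sqrt r$.

Put $q=\langle z,Az\rangle$. Admissibility gives $\kappa\le\chi_1[\mu_u](z)\le\lambda e^qz_1+C\sqrt r$, so $z_1\ge2\delta$. Moreover,
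$$\dot z=e^qP_zAz+O(\sqrt r+|W_u|),\qquad \langle z-e_1,P_zAz\rangle=-(\lambda-q)z_1\le-c|z-e_1|^2 .$$
Hence $\frac d{du}|z-e_1|\le-c|z-e_1|+C(\sqrt r+|W_u|)$. On any subinterval, integration gives
$$\int_u^{u'}|z-e_1|\le C+C\int_u^{u'}(\sqrt r+|W|).$$

By (A.6), the one-sided Lipschitz constant of $b_u$ within distance $2\sqrt r$ of $z_u$ is at most
$$\Gamma_u=-B+C\big(\sqrt r+|z_u-e_1|+|W_u|\big).$$
Since $\int_u^{u'}|W|\le C\sqrt{u'-u}$, for small $r$ we obtain
$$\int_u^{u'}\Gamma\le C-\tfrac B2(u'-u). \tag{A.10}$$

Take a token with $X_s\in U$ and calm noise. Compare it with a noiseless trajectory on each interval $[u,u']$ of length at most one. As long as $|X-z|\le\sqrt r$,
$$|X_{u'}-z_{u'}|\le e^{\int_u^{u'}\Gamma}|X_u-z_u|+C\zeta .$$
Iterating and using (A.10) gives $|X_u-z_u|\le Cr<\sqrt r$. This bound therefore holds on the whole interval under consideration.

By (A.8), for small $\bar\varepsilon$ the noise is calm on $[s,t]$ with probability at least $1-r$. Thus $\mathsf d(\mu_u,\delta_{z_u})\le Cr<\sqrt r$, and the maximal interval is all of $[s,t]$. Since $z_1\ge2\delta$, every token starting in $U$ with calm noise ends in $N$. ∎

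We now fix $r$ small enough for Lemmas A.4 and A.5 and for (A.11) below, whose constants come only from Lemma A.3 and $\sigma$. From here on, constants may depend on $r$. Fix an integer $n>2\Delta_*/(C_\sigma\zeta^2)$. Among any $n$ intervals with disjoint interiors, at least one is quiet.

**Proposition A.6.** *Every admissible solution satisfies $\mu_t(N^c)\le Ce^{-c\min\{t,1/\varepsilon\}}$ for all $t\ge0$.*

**Proof.** For the constant solution, the claim is trivial if $\varepsilon=0$, and otherwise it suffices to treat $t=1/\varepsilon$. Put $\tau=\min\{t,1/\varepsilon\}$ and $s=t-\tau$. We may assume that $\tau$ is large.

Let $M\ge4$ be a constant to be chosen, and set $u_j=\tau M^{j-n}$ for $0\le j\le n$. For some $j<n$, with $u=u_j$, the interval $[s+u,s+Mu]$ is quiet. For large $\tau$, Lemma A.2(b) gives
$$\|d\mu_{s+u}/d\omega\|_2\le e^{C_1u},$$
with $C_1$ independent of $M$. Indeed, if $\tau<1/\varepsilon$, then $s=0$ and we use the initial density bound. If $\tau=1/\varepsilon$, we use $C\varepsilon^{-d}=C\tau^d\le e^{u_0}$.

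Choose $M$ so that $c(M/2-1)\ge C_1+1$, where $c$ is the rate in Lemma A.4(a). That lemma bounds the mass of $N^c$ by $Ce^{-c'\tau}$ throughout $[s+Mu/2,s+Mu]$. Parts (b) and (c), with (A.8), then give $\mu_{s+Mu}(U^c)\le Ce^{-c''\tau}\le r$. Lemma A.5 carries the bound to time $t$. ∎

#### A.3.4 Loss of memory

**Proposition A.7.** *If two admissible solutions $\mu,\nu$ have the same control on $[s,t]$, then*
$$\mathsf d(\mu_t,\nu_t)\le Ce^{-c(t-s)} .$$

**Proof.** Put $\tau=t-s$, which we may assume to be large. In Steps 1 and 2, suppose that $[s,t]$ is quiet.

*Step 1: intervals with $\tau\le1/\varepsilon$.* For any large $\tau$ and small $\bar\varepsilon$, Proposition A.6 lets us apply Lemma A.4(b) from time $s+\tau/4$. Then apply Lemma A.4(c) on intervals of length $t_r$. On $I=[s+\tau/2,t]$ we obtain
$$\mathsf d(\mu_u,\delta_{e_1})\le r^3,\qquad \mu_u(U^c)\le\vartheta:=Ce^{-c\min\{\tau,1/\varepsilon\}},$$
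and the same bounds for $\nu$.

Let $X,Y$ be tokens with laws $\mu_u,\nu_u$, driven by the same noise. Put $D_u=\mathbb E|X_u-Y_u|$, and let $\mathcal E_u$ be the event that $X_u\notin U$ or $Y_u\notin U$. By (A.5), (A.6), and (A.7) evaluated at $x=Y_u$,
$$\dot D_u\le\big[-(\lambda-\lambda_2)e^\lambda+Cr+C|W_u|\big]D_u+C\,\mathbb E\big[|X_u-Y_u|;\mathcal E_u\big]. \tag{A.11}$$
We chose $r$ so that $Cr\le\frac12(\lambda-\lambda_2)e^\lambda$. Since $W$ is bounded in $L^2$, for $[s',t']\subset I$ this yields
$$D_{t'}\le Ce^{-c(t'-s')}D_{s'}+C\int_{s'}^{t'}e^{-c(t'-u)}\,\mathbb E\big[|X_u-Y_u|;\mathcal E_u\big]du . \tag{A.12}$$
In particular, $D_t\le Ce^{-c\tau/2}+C\vartheta$. This proves the claim when $\tau\le1/\varepsilon$, which includes $\varepsilon=0$.

*Step 2: intervals with $\tau>1/\varepsilon$.* Now $\vartheta=Ce^{-c/\varepsilon}$. Put $k=\varepsilon^{-1/2}$, and consider a window $[s',s'+k+1]\subset I$. Start the tokens from a maximal coupling, so that
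$$\mathbb P(X_{s'}\ne Y_{s'})=\alpha:=\|\mu_{s'}-\nu_{s'}\|_{\rm TV}.$$
Apply successively Lemma A.2(b), Lemma A.4(a), and Lemma A.4(c). For $0\le u\le k$ they give
$$\mathbb P(\mathcal E_{s'+u}\mid X_{s'},Y_{s'})\le C\varepsilon^{-d}e^{-cu}.$$
The error (A.8) is absorbed here because $k\le1/\varepsilon$.

By Lemma A.2(a), the two drifts differ by at most $e^{Ck}\alpha$ on the window. On $\{X_{s'}=Y_{s'}\}$, (A.5) therefore gives $|X-Y|\le e^{C'k}\alpha$ pathwise. Splitting according to this event, we get
$$\mathbb E\big[|X_{s'+u}-Y_{s'+u}|;\mathcal E_{s'+u}\big]\le C\alpha\varepsilon^{-d}e^{-cu}+2\vartheta e^{C'k}\alpha\le C\alpha\varepsilon^{-d}e^{-cu}.$$
Hence (A.12) gives $D_{s'+k}\le C\alpha\varepsilon^{-d}e^{-c'k}$.

On the last unit of the window, use Lemma A.2(a),(c) and Pinsker's inequality, and average over $(X_{s'+k},Y_{s'+k})$. For small $\bar\varepsilon$,
$$\|\mu_{s'+k+1}-\nu_{s'+k+1}\|_{\rm TV}\le C\varepsilon^{-1/2}D_{s'+k}\le e^{-c''(k+1)}\alpha .$$
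The interval $I$ contains at least $\tau/(4(k+1))$ consecutive windows ending at $t$. Iteration gives $\mathsf d(\mu_t,\nu_t)\le2e^{-c''\tau/4}$.

*Step 3: general controls.* Set $u_j=\tau M^{j-n}$ for a large constant $M$. One of the intervals $[t-u_{j+1},t-u_j]$, $0\le j<n$, is quiet. Apply Steps 1 and 2 on it, and Lemma A.2(a) afterwards:
$$\mathsf d(\mu_t,\nu_t)\le Ce^{Cu_j}e^{-c(M-1)u_j}\le Ce^{-u_j}\le Ce^{-\tau M^{-n}} .\qquad∎$$

#### A.3.5 Proofs of Theorem 3.3 and its corollaries

**Proof of Theorem 3.3.** Extend $W^*$ by zero. Consider any control with $|W_u|\le|W_u^*|$, started from $\mu_0$. Jensen's inequality gives $\operatorname{KL}(\mu_0|\omega)\le2\log\Lambda$. By (2.2) and (2.3), for small $\bar\varepsilon$,
$$G(\mu_t)\le F_\varepsilon(\mu_t)\le E+2\varepsilon\log\Lambda\le\Delta_*-\kappa .$$
By Proposition 3.1 and continuity, $m(\mu_t)$ stays positive and $\chi_1[\mu_t]\ge\kappa$. All these solutions are therefore admissible.

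Let $\nu$ have control $W^*\mathbf 1_{[t,T]}$. Optimality and Proposition A.7 give
$$\int_0^t|W_u^*|^2du\le\frac2{\lambda_{\rm reg}}\big(\ell(\nu_T)-\ell(\mu_T^*)\big)\le2L\,\mathsf d(\nu_T,\mu_T^*)\le Ce^{-c(T-t)} . \tag{A.13}$$

Next, let $0\le u\le t$, and let $\nu$ have control $W^*\mathbf 1_{[0,t-u]}$. On $[t-u,t]$, compare $\nu$ with $\mu^*$ by Lemma A.2(a), and with $\bar\mu$ by Proposition A.7. This gives
$$\mathsf d(\mu_t^*,\bar\mu)\le Ce^{Cu}e^{-c(T-t)/2}+Ce^{-cu}.$$
Choosing $u=\min\{t,c'(T-t)\}$ with $c'$ small proves the distance bound.

It remains to bound the energy gap. At $\varepsilon=0$, the distance bound suffices because $G$ is Lipschitz. For $\varepsilon>0$, the Gibbs form of $\bar\mu$ gives
$$\Delta_{\varepsilon,A}(\mu)=\varepsilon\operatorname{KL}(\mu|\bar\mu)-\tfrac12\iint K\,d(\mu-\bar\mu)\,d(\mu-\bar\mu)\le\varepsilon\operatorname{KL}(\mu|\bar\mu),$$
since $K$ is a positive definite kernel. For $t\ge1$, Lemma A.2(c) and the joint convexity of relative entropy yield
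$$\Delta_{\varepsilon,A}(\mu_t^*)\le C\,\mathsf d(\mu_{t-1}^*,\bar\mu)+C\int_{t-1}^t\big(\mathsf d(\mu_u^*,\bar\mu)^2+|W_u^*|^2\big)du .$$
Insert the distance bound and (A.13). For $t\le1$, the gap is at most $\Delta_*$. ∎

**Proof of Corollary 3.4.** If $\Delta_*<E\le\Delta_0$, then $\Delta_*=G(\pi_{p_*})$. Choose $p\in(p_*,\frac12)$ with $G(\pi_p)<E$. Apply Theorem 3.2(i) to a smooth symmetric approximation of $\pi_p$, with $\lambda_{\rm reg}$ large.

Now let $E>\Delta_0$. One of $\delta_{e_2}$ and $\pi_{1/2}$ has energy $\Delta_0$. Approximate it by a smooth $\mu_0$ that is invariant under $x_1\mapsto-x_1$. Take $\ell=m^2$ and $\lambda_{\rm reg}$ large, so that $\mathfrak E<E$. The zero control keeps $m(\mu_t)=0$, so it is the unique minimizer. By Proposition 3.1(1), for every small $\varepsilon\ge0$,
$$\Delta_{\varepsilon,A}(\mu_t^*)\ge\Delta_0-\min F_\varepsilon\ge\Delta_0/2\qquad\text{for all }t .\qquad∎$$

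**Proof of Corollary 3.5.** At $\varepsilon=0$, a Dirac mass $\delta_z$ moves by
$$\dot z=e^{\langle z,Az\rangle}P_zAz+P_zW\sigma(z).$$
Let $z$ travel a small distance $\alpha$ in unit time, along the geodesic from $e_1$ in the direction of steepest descent of $\ell(\delta_z)$. This path is generated by
$$W=\big(\dot z-e^{\langle z,Az\rangle}P_zAz\big)\frac{\sigma(z)^\top}{|\sigma(z)|^2}=O(\alpha).$$
It lowers the loss by an amount of order $\alpha$ at a cost $O(\alpha^2)$. Fix $\alpha$ so that the net gain is $2c_1>0$.

For $m(\mu)>0$, Proposition 3.1(1) gives
$$\mathsf d(\mu,\delta_{e_1})^2\le2(1-m(\mu))\le2G(\mu)/\Delta_0 . \tag{A.14}$$
In particular $\bar\mu\to\delta_{e_1}$ as $\varepsilon\to0$. By Proposition A.7, the uncontrolled solution at time $T-1$ tends to $\delta_{e_1}$ as $T\to\infty$ and $\varepsilon\to0$.

Use the control above on $[T-1,T]$ and zero before. By continuity, for large $T$ and small $\varepsilon$,
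$$\ell(\mu_T^*)\le J(W^*)\le\ell(\delta_{e_1})-c_1 .$$
Hence $\mathsf d(\mu_T^*,\delta_{e_1})\ge c_1/\operatorname{Lip}\ell$. Since $m(\mu_T^*)>0$, the claim follows from (A.14) and $\min F_\varepsilon\to0$. ∎
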